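\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=30mm]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\e}{\varepsilon}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Le}{\mathcal{L}_\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\renewcommand{\phi}{\varphi}

\title{The limits of boundary-layer ansatze for bounding dynamical systems with weak noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stationary expectations in a stochastic system can be bounded by finding a storage function that satisfies a pointwise differential inequality. When the noise is weak, such bounds are spoiled by unstable invariant sets, and it has been asked whether an ansatz with suitable boundary layers can prevent this. We study this question for dissipative polynomial systems with nondegenerate additive noise of strength $\e$ and one attractor, which is assumed to be an $\omega$-limit set with dense basin. An explicit ansatz removes all saddle points and other invariant sets outside the attractor, giving upper bounds arbitrarily close to the largest time average on the attractor. If the attractor is uniformly hyperbolic, no finite ansatz does better as $\e\to0$, however its parameters depend on $\e$. Here ``finite'' means definable in an o-minimal structure, which covers all formulas built from polynomials, logarithms, exponentials and error functions. On attractors that are not hyperbolic, the same obstruction is posed by every saddle periodic orbit with one unstable direction and a transverse homoclinic orbit. Finally, for hyperbolic attractors with one unstable direction, we find the cost of doing better. A bound $U$ strictly between the physical average and the largest average requires $\e^{-D(U)/2+o(1)}$ boundary layers, counted along unstable curves at the scale of the noise, and this many suffice. The function $D$ is the dimension spectrum of the time averages.
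\end{abstract}

\section{Introduction}

For many nonlinear systems the quantities one would like to know are averages, and these can be bounded without solving the equations of motion. Consider
\begin{equation}\label{E:SDE}
dx=f(x)\,dt+\sqrt{2\e}\,dW,\qquad x\in\R^n,
\end{equation}
where $W$ is a standard Wiener process. If a \emph{storage function} $V$ of moderate growth satisfies
\begin{equation}\label{E:Ineq}
\Le V+\phi\le U\quad\text{on }\R^n,\qquad \Le:=f\cdot\nabla+\e\Delta,
\end{equation}
then the stationary expectation of $\phi$ obeys $\langle\phi\rangle_\e\le U$ \cite{GZ,CGHP}. Lower bounds follow on replacing $\phi$ by $-\phi$. For polynomial $f$ and $\phi$ one can search for $V$ by sum-of-squares (SoS) programming \cite{FGHC,KOSB,KHM}.

With $\e=0$, condition \eqref{E:Ineq} bounds the time average along every trajectory. The best bound is then set by the most extreme trajectory \cite{TGD}, which is often unstable and never observed. It was proposed in \cite{CGHP} to discard such trajectories by adding noise and letting it vanish. The limit is the right one: on a hyperbolic attractor, for instance, $\langle\phi\rangle_\e$ converges to the physical time average \cite{Kifer}.

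The difficulty is to write down $V$. Fantuzzi, Goluskin, Huang and Chernyshenko \cite{FGHC} found that polynomials of fixed degree lose the benefit of the noise as $\e\to0$. They removed a repelling fixed point by adding to $V$ a boundary layer $\alpha\log(\e+\zeta)$, with $\zeta$ quadratic, and they noted that this fails at saddle points. They asked for an ansatz whose boundary layers keep the bounds tight in the presence of saddles \cite[\S7.3]{FGHC}. They also singled out chaotic attractors, with their embedded saddles and periodic orbits, as the case that matters for applications. The standard example is the Lorenz system,
\begin{equation}\label{E:Lorenz}
\dot x_1=10(x_2-x_1),\qquad \dot x_2=28x_1-x_2-x_1x_3,\qquad \dot x_3=x_1x_2-\tfrac83x_3 .
\end{equation}

Here we examine how far this program can go for dissipative systems with one attractor whose basin is dense; the precise assumptions are in \S\ref{S:Setting}. We show that one explicit type of ansatz removes everything outside the attractor, saddles included. Inside a uniformly hyperbolic attractor, however, no finite ansatz removes anything: the best bound in the vanishing noise limit is exactly the deterministic bound for the attractor. The reason is clearest when there is one unstable direction. Each periodic orbit of a horseshoe that violates the bound must then pass close to a ridge of $V$, and there are too many such orbits. This argument needs only a horseshoe inside the attractor. It applies to \eqref{E:Lorenz} if the basin of the Lorenz attractor is dense, or else if $V$ is not exponentially large in $1/\e$. On hyperbolic attractors with one unstable direction, it gives the exact exponent for the number of ridges needed.

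Several ingredients have antecedents. That weak noise avoids non-attracting sets is classical \cite{FW}, and it has been proven with Lyapunov functions for repelling sets \cite{HJLY}. Our ansatz combines exponential smoothing of piecewise smooth subsolutions, as in \cite{DW}, with approximation by maxima of quadratics, as in \cite{FM}. The need for a ridge near one unstable orbit is akin to the obstructions to smooth control Lyapunov functions \cite{Artstein}, and our count of ridges uses the elementary lower bound for sets that meet every cycle of a de Bruijn graph \cite{Mykkeltveit}. The idea that noise fixes a finest useful symbolic partition appears in \cite{CP,LC}. We know of no earlier result that limits all finite ansatze in \eqref{E:Ineq}.

Section~\ref{S:Setting} fixes the setting, and \S\ref{S:Saddles} gives the ansatz for saddles. Section~\ref{S:Layers} shows that horseshoes force boundary layers. This is used in \S\ref{S:Chaos} to rule out finite ansatze and in \S\ref{S:Count} to count layers. Open questions and conclusions are in \S\S\ref{S:Future}--\ref{S:Conclusions}, and the longer constructions are in the appendices.

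\section{Bounds with a finite ansatz}\label{S:Setting}

Let $f$ and $\phi$ be polynomials, let $0<\e\le1$, and let $\Phi_t$ be the flow of $\dot x=f(x)$. Any nondegenerate additive noise takes the form \eqref{E:SDE} after a linear change of variables. We make two assumptions.
\begin{itemize}
\item[(A1)] There is a quadratic polynomial $E\ge1$, with positive definite quadratic part, such that $f\cdot\nabla E\le b_0-b_1E$ for some $b_0,b_1>0$.
\item[(A2)] There is a compact, invariant, asymptotically stable set $\A$ that is the $\omega$-limit set of some trajectory, and whose basin is dense in $\R^n$.
\end{itemize}
Nothing else is assumed about invariant sets outside $\A$. The largest time average of $\phi$ on the attractor is
\[
\phi_{\max}:=\max\Big\{\int\phi\,d\mu:\ \mu\text{ is an invariant probability measure on }\A\Big\}.
\]

We say that $V$ \emph{certifies} $U$ at noise $\e$ if $V$ is $C^2$, grows at most polynomially, and satisfies \eqref{E:Ineq}. Under (A1) the stationary distribution is unique and has all moments, so Dynkin's formula then gives $\langle\phi\rangle_\e\le U$.

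A \emph{finite ansatz} is a function $V(x;a)$ of $x$ and finitely many real parameters $a$ that is definable in an o-minimal expansion of the real field \cite{vdD}. This includes every finite formula made from arithmetic operations, real powers, $\exp$, $\log$, $\arctan$, $\operatorname{erf}$, analytic functions restricted to compact boxes, and definitions by cases \cite{Speissegger}. It includes the logarithmic ansatz of \cite{FGHC}, since $\e$ may be one of the parameters. It excludes unlimited oscillation, as in $\sin(x_1/\e)$. We allow the parameters to be tuned freely at each $\e$, with no restriction on their size. The best bound that finite ansatze can prove in the vanishing noise limit is thus
\begin{equation}
U_*(\phi):=\inf_{\text{finite ansatze }V}\ \liminf_{\e\to0}\ \inf\{U:\ \text{some }V(\cdot\,;a)\text{ certifies }U\text{ at noise }\e\}.
\end{equation}

Two consequences of (A2) are used repeatedly. First, there is a smooth $\ell\ge0$, vanishing exactly on $\A$, such that $N:=\{\ell\le1\}$ is a compact subset of the basin and $f\cdot\nabla\ell<0$ on $N\smallsetminus\A$ \cite{Wilson}. The neighborhood $N$ can be as small as we like, and any point whose backward trajectory stays in $N$ lies in $\A$.

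Second, for any compact $K$ and $\kappa>0$, every $x\in K$ can be joined to every $y\in\A$ by a path $\xi$ with
\begin{equation}\label{E:Action}
\tfrac14\int|\dot\xi-f(\xi)|^2\,dt<\kappa .
\end{equation}
To see this, step from $x$ into the basin, flow close to $\A$, step onto a trajectory whose $\omega$-limit set is $\A$, flow close to $y$, and step to $y$. A step of length $\delta$ at unit speed costs $O(\delta)$. By compactness, the paths and their durations can be taken uniformly bounded.

A \emph{hyperbolic attractor} will mean a transitive, uniformly hyperbolic attractor with splitting $E^s\oplus\R f\oplus E^u$ and $E^u\neq0$. We use the standard theory of such sets \cite{BR,FH}. The entropy of an invariant measure is $h(\mu)$ and, when $\dim E^u=1$, its mean unstable Lyapunov exponent is $\lambda(\mu)$. Balls $B(x,R)$ are closed, and $C$ denotes constants independent of $\e$ and $V$.

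\section{Bounds for systems with saddle points}\label{S:Saddles}

Suppose that a polynomial satisfies \eqref{E:Ineq} except on a compact set $K$ away from the attractor. To repair it we need a function $G_\e$ for which $\Le G_\e$ is very negative on $K$ and almost nonpositive elsewhere. We take
\begin{equation}\label{E:G}
G_\e=\frac{e^{c/\e}}{1+\Theta},\qquad \Theta=\sum_{j=1}^J e^{Z_j/\e},
\end{equation}
where $c>0$ and the $Z_j$ are quadratic polynomials with negative definite quadratic parts. Let $Z=\max_jZ_j$. Differentiating, and using $\e^2|\nabla\Theta|^2\le\Theta\sum_je^{Z_j/\e}|\nabla Z_j|^2$, gives
\begin{equation}\label{E:LG}
\Le G_\e\le-\frac{e^{c/\e}\,\Theta}{\e(1+\Theta)^2}\sum_{j}\frac{e^{Z_j/\e}}{\Theta}
\Big[f\cdot\nabla Z_j+\frac{1-\Theta}{1+\Theta}|\nabla Z_j|^2+\e\Delta Z_j\Big].
\end{equation}
The factor in front of the sum has size comparable to $\e^{-1}e^{(c-|Z|)/\e}$, so only the set $\{|Z|\le c\}$ matters. We require that, whenever $|Z(x)|\le c$ and $Z_j(x)=Z(x)$,
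\begin{equation}\label{E:Cond}
f\cdot\nabla Z_j+|\nabla Z_j|^2>0,\qquad\text{and}\qquad f\cdot\nabla Z_j-|\nabla Z_j|^2>0\ \text{ if }Z(x)\ge0.
\end{equation}

By compactness there is $\delta>0$ such that these inequalities hold with margin $\delta$ when $|Z|\le c+\delta$ and $Z_j\ge Z-\delta$, the second one for $Z\ge-\delta$. The remaining indices have weight at most $e^{-\delta/\e}$ in \eqref{E:LG}, and $\Theta\le Je^{-\delta/\e}$ where $Z\le-\delta$. Hence, for small $\e$, the sum in \eqref{E:LG} is at least $\delta/2$ on $\{|Z|\le c+\delta\}$. Outside this set the right-hand side of \eqref{E:LG} is uniformly exponentially small, because the brackets grow polynomially while $|Z|$ grows quadratically. This proves the first half of the next proposition. The second half is proven in Appendix~\ref{A:Z}.

\begin{proposition}\label{P:G}
If \eqref{E:Cond} holds and $K\subset\{|Z|<c\}$ is compact, there is $\kappa>0$ such that, for small $\e$,
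\[
\Le G_\e\le-e^{\kappa/\e}\ \text{ on }K,\qquad \Le G_\e\le e^{-\kappa/\e}\ \text{ on }\R^n .
\]
Under {\rm(A1)} and {\rm(A2)}, such $c$ and $Z_j$ exist for every compact $K$ disjoint from $\A$, and they can be chosen with $Z>c$ on $\A$.
\end{proposition}

It remains to find the polynomial, for which we argue as in \cite{TGD}. Let $U>\phi_{\max}$. For large $T$ we have $T^{-1}\int_0^T\phi\circ\Phi_t\,dt<U$ on $\A$, since otherwise a limit of empirical measures would have average at least $U$. The function $P_0=\int_0^T(1-t/T)\,\phi\circ\Phi_t\,dt$ then satisfies $f\cdot\nabla P_0+\phi<U$ on $\A$. Approximate $P_0$ in $C^1(N)$ by a polynomial and add a small multiple of $E^m$ to obtain $P$. By (A1),
\begin{equation}\label{E:Em}
\Le E^m\le-\tfrac12b_1mE^m\quad\text{outside a ball that does not depend on }\e .
\end{equation}
For large $m$ and small $\e$, it follows that $\Le P+\phi\le U-\eta$ for some $\eta>0$, except on a fixed compact set $K$ disjoint from $\A$. Adding $G_\e$ gives our first main result.

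\begin{theorem}\label{T:Ansatz}
Assume {\rm(A1)} and {\rm(A2)}, and let $U>\phi_{\max}$. There are a polynomial $P$, quadratic polynomials $Z_1,\dots,Z_J$ and $c>0$, all independent of $\e$, such that
\begin{equation}\label{E:Ansatz}
V=P+\frac{e^{c/\e}}{1+\sum_je^{Z_j/\e}}
\end{equation}
certifies $U$ for all small $\e$. In particular, $U_*(\phi)\le\phi_{\max}$.
\end{theorem}

If $\A$ carries only one invariant measure, as a fixed point, limit cycle or quasiperiodic torus does, then \eqref{E:Ansatz} gives arbitrarily tight upper and lower bounds as $\e\to0$.

\begin{remark}
The conditions \eqref{E:Cond} do not involve $\e$. They are strict polynomial inequalities on compact semialgebraic sets, so they can be verified by SoS methods. The search for the $Z_j$ is not convex, just as the search for $\zeta$ in \cite{FGHC} is not.
\end{remark}

\paragraph{Example: a linear saddle.}
Near the saddle $\dot x_1=x_1$, $\dot x_2=-x_2$, take $Z_\pm=-c/2\pm px_1$ to leading order, with $p>0$. The larger of the two satisfies $f\cdot\nabla Z_\pm+|\nabla Z_\pm|^2=p|x_1|+p^2>0$, and $G_\e\approx e^{c/\e}-2e^{c/2\e}\cosh(px_1/\e)$. The boundary layer is a ridge along the stable manifold, whereas the layer of \cite{FGHC} surrounds a point.

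\section{Boundary layers forced by a horseshoe}\label{S:Layers}

We now show that ridges are unavoidable, and we count them. This section is local: it uses only that $\A$ is asymptotically stable and that \eqref{E:Ineq} holds on $N$. We look at $V$ at a resolution $R$ through its lower envelope
\[
V_R(x):=\min_{B(x,R)}V .
\]
A \emph{peak} of a function $Y$ of one variable is a triple $u<u'<u''$ with $Y(u')\ge\max\{Y(u),Y(u'')\}+1$. The number of peaks is the largest number of such triples whose intervals $(u,u'')$ are disjoint. The peaks of $V_R\circ\gamma$ are the boundary layers crossed by a curve $\gamma$.

Suppose that, for some $A\ge2$,
\begin{equation}\label{E:Amp}
V_{R/2}(y)-\min_NV\le A\ \text{ for all }y\in\A,\qquad C_*\,\e\log A\le R^2\le R_*^2,
\end{equation}
where $C_*$ is large and $R_*$ is small. Normalize $\min_NV=0$. Start \eqref{E:SDE} at a point $x$ within $2R$ of $\A$. Stop it at a given time $\tau\le T$, or earlier if it strays by $R/2$ from $\Phi_tx$. The stopped process stays in $N$. By Gronwall's inequality and the reflection principle, it stops early with probability $p\le Ce^{-R^2/C\e}$. Now let $y$ be within $R/2$ of both $\A$ and $\Phi_\tau x$. Then $V_R(y)\le A$, and the process ends in $B(y,R)$ unless it stops early. Dynkin's formula gives
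\[
V(x)\ge(1-p)V_R(y)+\int_0^\tau(\phi-U)(\Phi_tx)\,dt-CR-Cp .
\]
Under \eqref{E:Amp} we have $pA+CR+Cp\le1$, which proves the following.

\begin{proposition}\label{P:Descent}
Given $T$ and $U$, there are $C_*,R_*>0$ with the following property. Let $\Le V+\phi\le U$ on $N$, and let \eqref{E:Amp} hold. If $0\le\tau\le T$, $\dist(x,\A)\le2R$, $\dist(y,\A)\le R/2$ and $|\Phi_\tau x-y|\le R/2$, then
\[
V(x)\ge V_R(y)+\int_0^\tau(\phi-U)(\Phi_tx)\,dt-1 .
\]
\end{proposition}

We apply this on a horseshoe where $\phi$ exceeds $U$ on average. The next statement records what we need from Katok's construction \cite{Katok}, which is recalled in Appendix~\ref{A:Horseshoe}.

\begin{proposition}\label{P:Horseshoe}
Let $\mu$ be an ergodic measure on a uniformly hyperbolic subset of $\A$ with $\dim E^u=1$. Suppose that $\int\phi\,d\mu>U$ and $0<d<h(\mu)/\lambda(\mu)$. Then there are an integer $L\ge2$, constants $\Lambda,T,c_0,C_0>0$ with $\log L/\log\Lambda>d$, and arcs $\gamma_w:[-1,1]\to\A$ indexed by the left-infinite words $w$ in $L$ letters, with the following properties.
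\begin{itemize}
\item[\rm(H1)] The arcs are uniformly bounded in $C^q$ for every $q$. If $w$ and $w'$ share their last $m$ letters, then $|\gamma_w-\gamma_{w'}|\le C_02^{-m}$.
\item[\rm(H2)] For each $w$ there are intervals $J_{w,1},\dots,J_{w,L}\subset[-\frac12,\frac12]$, at least $c_0$ apart, and diffeomorphisms $g_{w,i}:J_{w,i}\to[-1,1]$ with $2\le|g_{w,i}'|\le\Lambda$.
\item[\rm(H3)] If $u\in J_{w,i}$, $|g_{w,i}(u)|\le\frac34$ and $|x-\gamma_w(u)|\le s\le c_0$, there are $\tau\in[0,T]$ and $u'$ with
\[
|u'-g_{w,i}(u)|\le C_0s,\qquad|\Phi_\tau x-\gamma_{wi}(u')|\le\frac s4,\qquad\int_0^\tau(\phi-U)(\Phi_tx)\,dt\ge3 .
\]
\end{itemize}
The arcs can be chosen as short, and as close in direction to $E^u$, as desired.
\end{proposition}

\begin{proposition}\label{P:Layers}
In the setting of Proposition~\ref{P:Horseshoe}, there are $C_*,R_*>0$ with the following property. Let $\Le V+\phi\le U$ on $N$, let \eqref{E:Amp} hold, and let $\tilde\gamma_w$ be any continuous curves with $|\tilde\gamma_w-\gamma_w|\le R/8$. Then $V_R\circ\tilde\gamma_w$ has at least $R^{-d}$ peaks for some $w$.
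\end{proposition}

\begin{proof}
\emph{Reduction to one dimension.} Let $\rho=2C_0R$. Let $m$ be the least integer with $C_02^{-m}\le R/32$, and let $k$ be the largest integer with $c_0\Lambda^{-k}>6\rho$. Identify a word $v$ of length $m$ with the infinite word $\cdots111v$, and set $Y_v=V_R\circ\tilde\gamma_v$. Given a letter $i$, let $v'$ consist of the last $m$ letters of $vi$.

Let $u\in J_{v,i}$ with $|g_{v,i}(u)|\le\frac34$, and let $x$ attain the minimum that defines $Y_v(u)$. We apply (H3) with $s=9R/8$. By (H1),
\[
|\Phi_\tau x-\tilde\gamma_{v'}(u')|\le\tfrac9{32}R+\tfrac1{32}R+\tfrac18R<\tfrac12R ,
\]
so Proposition~\ref{P:Descent} gives
\begin{equation}\label{E:OneD}
Y_v(u)\ge2+\min\{Y_{v'}(u'):\ |u'-g_{v,i}(u)|\le\rho\}.
\end{equation}

Write each word of length $M=m+k$ as $vb$, with $v$ of length $m$. Starting from the state $v$, the periodic sequence of letters $bvbv\cdots$ determines successive states, intervals $J$ and maps $g$. By (H2), exactly one point $u(vb)$ has this itinerary, and the first map sends it to the point of the cyclically shifted word. Call $vb$ \emph{marked} if $Y_v$ has a peak within distance $3\rho$ of $u(vb)$.

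\emph{Every word has a marked cyclic shift.} Suppose not. Let $u_j$, $g_j$ and $Y_j$, for $j\in\mathbb Z/M$, be the points, maps and functions belonging to the shifts of one word, so that $g_j(u_j)=u_{j+1}$. Let $I_j=[u_j-3\rho,u_j+3\rho]$. For small $R$, the map $g_j$ is defined on $I_j$ and $|g_j|\le\frac34$ there.

Let $u_j^*$ minimize $Y_j$ on $I_j$. For $y\in I_j':=[u_j-2\rho,u_j+2\rho]$, let $\pi_j(y)$ be the point of $[y-\rho,y+\rho]$ nearest to $u_j^*$. This point lies between $u_j^*$ and any $u'\in[y-\rho,y+\rho]$. Since $Y_j$ has no peak in $I_j$,
\begin{equation}\label{E:Select}
Y_j(\pi_j(y))\le1+\min\{Y_j(u'):\ |u'-y|\le\rho\}.
\end{equation}
The map $\pi_j$ is continuous and moves points by at most $\rho$, so its image contains $[u_j-\rho,u_j+\rho]$. Since $|g_j'|\ge2$, it follows that $g_j\circ\pi_j(I_j')\supset I_{j+1}'$. By the intermediate value theorem, this loop of covering intervals has a periodic orbit $y_{j+1}=g_j(\pi_j(y_j))$. With $z_j=\pi_j(y_j)$, inequalities \eqref{E:OneD} and \eqref{E:Select} give $Y_j(z_j)\ge1+Y_{j+1}(z_{j+1})$. Summing over $j$ gives $0\ge M$, a contradiction.

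\emph{Counting.} At least $L^M/M$ words are marked, so some $v$ begins at least $L^k/M$ marked words. By (H2), the points $u(vb)$ for this $v$ and different $b$ are at least $c_0\Lambda^{-k}>6\rho$ apart. The corresponding peaks of $Y_v$ are therefore disjoint. For small $R$ their number is at least
\[
\frac{L^k}{M}\ge\frac{R^{-\log L/\log\Lambda}}{C\log(1/R)}\ge R^{-d}.\qedhere
\]
\end{proof}

\section{Bounds on chaotic attractors: the vanishing noise limit}\label{S:Chaos}

By Proposition~\ref{P:Layers}, a storage function that removes a horseshoe has either many boundary layers or exponentially large amplitude. The ansatz \eqref{E:Ansatz} takes the second route to remove transient chaos. Inside the attractor this route is closed, because the noisy system reaches every part of $\A$ too easily. The following is proven in Appendix~\ref{A:Amp}.

\begin{proposition}\label{P:Amp}
Assume {\rm(A1)} and {\rm(A2)}, and fix $U$, $\kappa>0$ and $R>0$. For small $\e$, every $V$ that certifies $U$ satisfies
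\[
V_R(y)-\min_NV\le e^{\kappa/\e}\quad\text{for all }y\in\A .
\]
If $\A$ is a hyperbolic attractor and $N$ is small, then also $V_{2\sqrt\e}(y)-\min_NV\le\e^{-C}$ for all $y\in\A$.
\end{proposition}

\begin{theorem}\label{T:NoGo}
Assume {\rm(A1)} and {\rm(A2)}.
\begin{itemize}
\item[\rm(i)] Let $\mathcal O\subset\A$ be a hyperbolic periodic orbit with one unstable direction and a transverse homoclinic orbit. Then $U_*(\phi)$ is at least the time average of $\phi$ on $\mathcal O$.
\item[\rm(ii)] If $\A$ is a hyperbolic attractor, with any number of unstable directions, then $U_*(\phi)=\phi_{\max}$.
\end{itemize}
\end{theorem}

\begin{proof}
For (i), let $U$ be less than the average on $\mathcal O$, and suppose that members of a finite ansatz certify $U$ along a sequence $\e\to0$. By the Birkhoff--Smale theorem, $\mathcal O$ lies in a hyperbolic set that is the suspension of an infinite transitive subshift of finite type. This set is in the closure of the unstable manifold of $\mathcal O$, hence in $\A$. It carries ergodic Markov measures of positive entropy that approach the measure on $\mathcal O$. Proposition~\ref{P:Horseshoe} therefore applies with some $d>0$.

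Fix an integer $q>1/d$. By (H1) and polynomial interpolation, we can choose each $\tilde\gamma_w$ to consist of at most $CR^{-1/q}$ polynomial arcs of degree at most $q$. On one such arc, $V_R(\tilde\gamma_w(u);a)$ belongs to a definable family of functions of $u$, whose parameters are $a$, $R$ and the coefficients of the arc. In an o-minimal structure, the number of intervals of monotonicity is bounded uniformly over a definable family \cite[Ch.~3]{vdD}. Hence $V_R\circ\tilde\gamma_w$ has at most $CR^{-1/q}$ peaks, with $C$ independent of $a$, $R$ and $w$.

Fix $R\le R_*$ so small that $CR^{-1/q}<R^{-d}$. Proposition~\ref{P:Amp}, with radius $R/2$ and $\kappa=R^2/C_*$, gives \eqref{E:Amp} for small $\e$. This contradicts Proposition~\ref{P:Layers}.

In (ii), the inequality $U_*\le\phi_{\max}$ is Theorem~\ref{T:Ansatz}. The reverse inequality is proven in Appendix~\ref{A:Multi}.
\end{proof}

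On a hyperbolic attractor, then, the upper and lower bounds from finite ansatze can meet only if $\phi$ has the same average on all periodic orbits.

\begin{remark}\label{R:Local}
The lower bounds on $U_*$ use density of the basin only through Proposition~\ref{P:Amp}. Without that assumption they still hold for storage functions whose oscillation over a fixed neighborhood of $\A$ is $e^{o(1/\e)}$, since \eqref{E:Amp} is then immediate. This covers logarithmic and algebraic layers whose amplitude is bounded by a power of $1/\e$.
\end{remark}

\paragraph{Example: the Lorenz attractor.}
System \eqref{E:Lorenz} satisfies (A1) with $E=1+x_1^2+x_2^2+(x_3-38)^2$. It has a transitive singular hyperbolic attractor that contains the saddle at the origin \cite{Tucker}. Such an attractor is a homoclinic class \cite{AP}, so it contains infinitely many periodic orbits of the kind in Theorem~\ref{T:NoGo}(i). We know of no proof that its basin is dense. If it is, finite ansatze cannot give matching upper and lower bounds for any $\phi$ whose averages on two of these orbits differ. This includes all polynomials outside a proper linear subspace. By Remark~\ref{R:Local}, the same conclusion holds unconditionally for storage functions of subexponential amplitude.

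In the geometric Lorenz model the one-dimensional return map is locally eventually onto, so every periodic orbit has a transverse homoclinic orbit. Also, every ergodic measure other than the one at the saddle is a limit of periodic measures \cite[Prop.~3.1]{STW}. For a system satisfying (A1) and (A2) whose attractor has these two properties, Theorems~\ref{T:Ansatz} and~\ref{T:NoGo} give
\[
\phi_{\rm per}\le U_*(\phi)\le\max\{\phi_{\rm per},\phi(0)\},
\]
where $\phi_{\rm per}$ is the supremum of the periodic averages. Even a layer that removed the embedded saddle perfectly would leave the bound at $\phi_{\rm per}$.

\section{The number of boundary layers}\label{S:Count}

Bounds below $\phi_{\max}$ can be certified if the complexity of $V$ grows as $\e\to0$, and we now find the rate. Let $\A$ be a hyperbolic attractor with $\dim E^u=1$. Every invariant measure has $h(\mu)\le\lambda(\mu)$, with equality only for the physical (SRB) measure \cite{BR}. Let $\phi_{\rm phys}$ be the average of $\phi$ for that measure. For $\phi_{\rm phys}<U<\phi_{\max}$, define
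\begin{equation}
D(U):=\max\Big\{\frac{h(\mu)}{\lambda(\mu)}:\ \mu\text{ invariant on }\A,\ \int\phi\,d\mu\ge U\Big\}.
\end{equation}
The maximum exists because entropy is upper semicontinuous. This is the variational form of the dimension spectrum of time averages along the unstable direction \cite{BD}. Mixing the physical measure with a maximizing one shows that $0<D(U)<1$, and that $D(U)\to1$ as $U\to\phi_{\rm phys}$.

Fix a narrow cone field around $E^u$. An \emph{unstable arc} is a $C^1$ arc in $\A$, of length at most one, that is tangent to these cones. Let $\mathcal N_\e(V)$ be the supremum, over unstable arcs $\gamma$, of the number of peaks of $V_R\circ\gamma$ at the resolution $R=\sqrt\e\,\log(1/\e)$.

\begin{theorem}\label{T:Count}
Assume {\rm(A1)} and {\rm(A2)}, let $\A$ be a hyperbolic attractor with one unstable direction, and let $\phi_{\rm phys}<U<\phi_{\max}$. Then, as $\e\to0$,
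\[
\min\{\mathcal N_\e(V):\ V\text{ certifies }U\text{ at noise }\e\}=\e^{-D(U)/2+o(1)} .
\]
\end{theorem}

\begin{proof}
Let $0<d<D(U)$. Adding a little of a maximizing measure to the one that attains $D(U)$ gives $\mu$ with $\int\phi\,d\mu>U$ and $h(\mu)>d\lambda(\mu)$. For expansive flows with weak specification, such as the flow on $\A$, every invariant measure is approximated by ergodic ones both weakly and in entropy \cite[Thm.~5.1]{CLT}. We may therefore take $\mu$ ergodic. By the last part of Proposition~\ref{P:Amp}, condition \eqref{E:Amp} holds for small $\e$ with $A=\e^{-C}$ and $R=\sqrt\e\log(1/\e)$. Proposition~\ref{P:Layers} gives $\mathcal N_\e(V)\ge R^{-d}$, which is the lower bound. Storage functions that match it are constructed in Appendix~\ref{A:Upper}.
\end{proof}

A unit arc contains about $\e^{-1/2}$ cells of the size of the noise. As the bound approaches the physical average, the exponent for the number of layers approaches the exponent for the number of cells.

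\section{Future directions}\label{S:Future}

\subsection{Equilibria inside the attractor}
Theorems~\ref{T:Ansatz} and~\ref{T:NoGo} need not determine $U_*$ when $\A$ is not hyperbolic. For Lorenz-like attractors a gap remains if $\phi(0)>\phi_{\rm per}$. This requires that the measure at the saddle is not a limit of periodic measures, which does occur \cite{STW}. We do not know whether a finite ansatz can then reach $\phi_{\rm per}$.

\subsection{More general systems}
With several unstable directions we have ruled out finite ansatze, but we have not found the analog of $D(U)$. We have also not treated degenerate noise or competing attractors. The arguments of \S\ref{S:Layers} use only that the noise is small, so it is Propositions~\ref{P:G} and~\ref{P:Amp} that would need to be replaced.

\section{Conclusions}\label{S:Conclusions}

Under (A1) and (A2), the question raised in \cite{FGHC} has different answers outside and inside the attractor. Outside, the ansatz \eqref{E:Ansatz} removes every invariant set, subject to polynomial conditions that do not involve the noise. Inside a hyperbolic attractor, vanishing noise combined with any finite ansatz gives nothing beyond the deterministic bound. With one unstable direction, each improvement costs a power of $1/\e$ in boundary layers, and the power is half the dimension $D(U)$. To bound physical averages of such systems one must let the storage function grow in complexity, or else go beyond the inequality \eqref{E:Ineq}.

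\appendix

\section{Construction of the $Z_j$}\label{A:Z}

We complete the proof of Proposition~\ref{P:G}. Choose $\ell$ so that $N$ is disjoint from $K$, and let $Z_0=c(2-4\ell)$. Fix $c$ so small that $f\cdot\nabla Z_0-|\nabla Z_0|^2>0$ on the compact set $\{|Z_0|\le\frac32c\}=\{\frac18\le\ell\le\frac78\}$.

Fix $y_0\in\A$. For a smooth positive function $\omega$, let
\[
\Psi(x)=\inf\int\Big[\tfrac14|\dot\xi-f(\xi)|^2+\omega(\xi)\Big]dt ,
\]
the infimum being over paths of any duration from $x$ to $y_0$. The Lagrangian is smooth, positive and uniformly convex in the velocity. Hence $\Psi$ is locally Lipschitz, and away from $y_0$ it is locally semiconcave and satisfies
\begin{equation}\label{E:HJ}
|\nabla\Psi|^2-f\cdot\nabla\Psi=\omega
\end{equation}
wherever it is differentiable \cite{CS}.

By \eqref{E:Action}, we have $\Psi\le c/4$ on $K$ if $\omega$ is small enough on a large ball. Take $\omega\ge\omega_0$ on a shell of unit width outside that ball. Crossing the shell in time $t$ costs at least $\omega_0t+(1-Ct)_+^2/4t$. For large $\omega_0$ we therefore have $\Psi\ge2c$ beyond the shell.

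Let $\hat Z=\max\{Z_0,-c/2-\Psi\}$. This function is locally semiconvex, since it equals $Z_0$ near $y_0$. It equals $2c$ on $\A$, lies in $[-\frac34c,-\frac12c]$ on $K$, and is at most $-2c$ outside some ball $B$. Where $\hat Z$ is differentiable, its gradient $p$ is that of a branch attaining the maximum. By \eqref{E:HJ} and the choice of $c$, there is $\delta>0$ such that, at all such points with $|\hat Z|\le\frac32c$,
\begin{equation}\label{E:Margin}
f\cdot p+|p|^2\ge\delta,\qquad\text{and}\qquad f\cdot p-|p|^2\ge\delta\ \text{ if }\hat Z>-c/2 .
\end{equation}

Take a finite $r$-dense set of points $x_j\in B$ at which $\hat Z$ is differentiable, and put
\[
Z_j(x)=\hat Z(x_j)+\nabla\hat Z(x_j)\cdot(x-x_j)-M|x-x_j|^2 .
\]
By semiconvexity, for large $M$ independent of $r$, we have $Z_j\le\hat Z-|x-x_j|^2$ within unit distance of $B$, and $Z_j\le-2c$ farther out. Thus $Z\le-2c$ outside $B$, while $\hat Z-Cr\le Z\le\hat Z$ on $B$. If $Z_j(x)=Z(x)$ with $x\in B$, it follows that $|x-x_j|^2\le Cr$. Then $Z(x)$, $f(x)$ and $\nabla Z_j(x)$ are within $C\sqrt r$ of $\hat Z(x_j)$, $f(x_j)$ and $\nabla\hat Z(x_j)$, respectively. For small $r$, \eqref{E:Margin} implies \eqref{E:Cond}. Moreover $|Z|<c$ on $K$ and $Z>c$ on $\A$.

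\section{Construction of a horseshoe}\label{A:Horseshoe}

Proposition~\ref{P:Horseshoe} is the construction of \cite[\S4]{Katok} in the simpler, uniformly hyperbolic setting. Fix a small $\eta>0$. Katok's entropy formula, the ergodic theorem and recurrence give $\delta>0$ with the following property. For every $r>0$ and arbitrarily large $T_0$, the hyperbolic set contains a point $z$ and $L\ge e^{(h(\mu)-\eta)T_0}$ points $x_i$ such that:
\begin{itemize}
\item the $x_i$ are $(T_0,\delta)$-separated, and both $x_i$ and $\Phi_{T_0}x_i$ lie in $B(z,r)$;
\item along each of these orbit segments $\int(\phi-U)\,dt\ge\eta T_0$, and $E^u$ is stretched by a factor between $e^{(\lambda(\mu)-\eta)T_0}$ and $e^{(\lambda(\mu)+\eta)T_0}$.
\end{itemize}

In the hyperplane $z+E^u_z\oplus E^s_z$ take a box $Q$ of size $\varrho$ centered at $z$, where $r\ll\varrho\ll\min\{\delta,\eta\}$. Rescale its unstable coordinate to $u\in[-1,1]$. By uniform hyperbolicity, the Poincar\'e map $F_i$ along the segment from $x_i$ takes a thin strip $Q_i\subset Q\cap\{|u|\le\frac12\}$, of full stable height, onto a strip that crosses $Q$ in the $u$ direction. It stretches nearly horizontal curves by a factor between $2$ and $\Lambda=e^{(\lambda(\mu)+2\eta)T_0}$, and it contracts distances to such curves by a factor exponentially small in $T_0$. Trajectories from $Q_i$ stay within $C\varrho$ of the one from $x_i$, and their flight times are $T_0+O(\varrho)$. So the $Q_i$ are disjoint, and the integral of $\phi-U$ over a flight exceeds $4$ for large $T_0$.

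The graph transforms of the $F_i$ are contractions. Composing them along a left-infinite word $w$ gives a graph $\gamma_w$ over $[-1,1]$, and (H1) holds because these graphs are sections of local weak unstable manifolds of a smooth flow. Their backward trajectories stay in $N$, so they lie in $\A$. Set $J_{w,i}=\gamma_w^{-1}(Q_i)$ and define $g_{w,i}$ by $F_i\circ\gamma_w=\gamma_{wi}\circ g_{w,i}$. This gives (H2). For (H3), take $T=T_0+1$, let $\tau$ be the flight time of $x$ to the hyperplane along branch $i$, and let $u'$ be the coordinate of the arrival point. Finally, $\log L/\log\Lambda>d$ if $\eta$ is small.

\section{The amplitude of a storage function}\label{A:Amp}

We prove Proposition~\ref{P:Amp}, and we may assume $B(y,R)\subset N$ for $y\in\A$. By \eqref{E:Em}, for large $m$ the function $\tilde V=V+E^m$ satisfies $\Le\tilde V\le C$ everywhere and $\Le\tilde V\le-1$ outside a fixed ball $K\supset N$. Enlarging $K$, (A1) also gives $\Le e^{\alpha E}\le0$ outside $K$ for a small $\alpha>0$. For $\delta>0$, the function $\tilde V+\delta e^{\alpha E}$ tends to infinity and cannot have a minimum outside $K$. Letting $\delta\to0$ shows that $\tilde V$ attains its global minimum at some $x_0\in K$. Dynkin's formula and Fatou's lemma now give
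\begin{equation}\label{E:Dynkin}
\mathbb E_x\tilde V(x(T))\le\tilde V(x)+CT .
\end{equation}
Since $E^m$ is bounded on $K$, it suffices to prove the claims for $\tilde V$.

Let $y\in\A$. By \eqref{E:Action} and the Freidlin--Wentzell lower bound \cite[Ch.~5]{FW}, the process started at $x_0$ lies in $B(y,R)$ at some bounded time with probability at least $e^{-\kappa/2\e}$. This holds uniformly in $x_0$ and $y$ for small $\e$. From \eqref{E:Dynkin},
\begin{equation}\label{E:Crude}
\tilde V_R(y)-\min_{\R^n}\tilde V\le Ce^{\kappa/2\e},
\end{equation}
which proves the first claim.

Now let $\A$ be hyperbolic, and let $x_1$ minimize $\tilde V$ on $N$. Some trajectory of duration $T\in[1,C\log(1/\e)]$ leads from $B(x_1,\sqrt\e)$ to $B(y,\sqrt\e)$. Indeed, a disk of radius $\sqrt\e$ through $x_1$ in the unstable direction grows to unit size in logarithmic time. By transitivity, after a further bounded time it meets the local stable manifold of $\Phi_{-t}y$, where $t=C\log(1/\e)$.

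The deviation of \eqref{E:SDE} from this trajectory, divided by $\sqrt\e$, has noise of order one and locally bounded drift. By Girsanov's theorem, it goes from the unit ball back into the unit ball in any given time $t\in[1,2]$ with probability bounded below. Hence $\mathbb P_{x_1}(x(T)\in B(y,2\sqrt\e))\ge\e^{C}$. Also, $\Phi_t(N)$ is a positive distance from the complement of $N$ for $t\in[1,2]$. Hence $\mathbb P_{x_1}(x(T)\notin N)\le CTe^{-\kappa_0/\e}$ for some $\kappa_0>0$. Using \eqref{E:Crude} with $\kappa=\kappa_0$ to bound $\tilde V-\tilde V(x_1)$ from below outside $N$, we find from \eqref{E:Dynkin} that
\[
CT\ge\e^C\big[\tilde V_{2\sqrt\e}(y)-\tilde V(x_1)\big]-CTe^{-\kappa_0/2\e}.
\]
This proves the second claim.

\section{Attractors with several unstable directions}\label{A:Multi}

We complete the proof of Theorem~\ref{T:NoGo}(ii). Let $\nu=\dim E^u$ and $U<\phi_{\max}$, and suppose that members of a finite ansatz certify $U$ along a sequence $\e\to0$. Periodic measures are dense among the invariant ones \cite{Sigmund}, so some periodic orbit has average $U+2\eta$ with $\eta>0$. We construct arbitrarily long chains of points along which $V_R$ keeps decreasing.

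\paragraph{Cubes of monotonicity.}
For any definable family of functions $Y(\cdot\,;b)$ on $[-1,1]^\nu$, there is $\theta>0$ such that each member is $C^1$, with partial derivatives of constant sign, on some cube of half-side $\theta$. To see this, let $X_b$ be the set of points with no neighborhood on which these properties hold. It has dimension less than $\nu$ by $C^1$ cell decomposition. If no $\theta$ existed, definable choice would give $b(\theta)$ such that $X_{b(\theta)}$ meets every cube of half-side $\theta$. The set $\{(\theta,u):\theta>0,\ u\in X_{b(\theta)}\}$ has dimension at most $\nu$, and its frontier would contain $\{0\}\times[-1,1]^\nu$. But the frontier of a definable set has smaller dimension than the set \cite[Ch.~4]{vdD}.

\paragraph{Hyperbolic estimates.}
Parametrize the local strong unstable manifolds by maps $\gamma_y:[-1,1]^\nu\to\A$ with $\gamma_y(0)=y$, which are uniformly bi-Lipschitz and uniformly bounded in each $C^q$. Use the maximum norm on $\R^\nu$, and write $S_T(x)=\int_0^T(\phi-U)(\Phi_tx)\,dt$. There are $C_1,\alpha_1,\alpha_2>0$ such that the following hold for large $T$.
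\begin{itemize}
\item[(F1)] Every cube of half-side $r\le\frac12$ contains a point $u$ with $S_T(\gamma_y(u))\ge2\eta T-C_1\log(1/r)$. This is because the image of the cube meets the local stable manifold of the periodic orbit within time $C\log(1/r)$.
\item[(F2)] Let $|u|\le\frac12$, $y'=\Phi_T\gamma_y(u)$ and $g=\gamma_{y'}^{-1}\circ\Phi_T\circ\gamma_y$. Then $g^{-1}$ maps $[-1,1]^\nu$ to within $C_1e^{-\alpha_1T}$ of $u$, and $S_T\circ\gamma_y$ varies by at most $C_1$ on the image.
\item[(F3)] Let $R=e^{-2\alpha_2T}$ and $\rho=C_1e^{-\alpha_2T}$. If $|g(z)|\le\frac12$ and $|x-\gamma_y(z)|\le2R$, there are $\tau\le T+1$ and $u'$ with
\[
|u'-g(z)|\le\rho,\qquad|\Phi_\tau x-\gamma_{y'}(u')|\le R/4,\qquad S_\tau(x)\ge S_T(\gamma_y(z))-1 .
\]
This is because, after a time shift of $O(R)$, the point $x$ lies on the strong stable manifold of some $\gamma_y(z')$, at distance $O(R)$, with $|z'-z|=O(R)$. Here $\alpha_2$ bounds all expansion rates.
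\end{itemize}

\paragraph{The chain.}
Fix an integer $q$ with $2\alpha_2/q<\min\{\alpha_1,\alpha_2,\eta/C_1\}$, and let $s=R^{1/q}$. For large $T$, the Taylor polynomial $\tilde\gamma_y$ of degree $q$ is within $R/8$ of $\gamma_y$ on $[-s,s]^\nu$. The functions $u\mapsto V_R(\tilde\gamma_y(su);a)$ all lie in one definable family, which supplies a $\theta$ independent of $T$. By the choice of $q$, we can fix $T$ so large that
\begin{equation}\label{E:Tlarge}
C_1e^{-\alpha_1T}+2\rho\le\tfrac12\theta s,\qquad 2\eta T-C_1\log\frac{2}{\theta s}-C_1-1\ge2 .
\end{equation}
The tubes used in the proof of Proposition~\ref{P:Descent} lie within $O(\rho)$ of $\A$, and the error in the time integral is $O(RT)$. So that proposition applies with this $R$, provided $T$ is large and $\e\log A$ is small. Proposition~\ref{P:Amp} ensures the latter for small $\e$. Fix such an $\e$ and the corresponding $V$.

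Start from any $y_0\in\A$. Given $y_j$, let $Y_j=V_R\circ\tilde\gamma_{y_j}$, and let $Q_j\subset[-s,s]^\nu$ be a cube of monotonicity of half-side $\theta s$. There is $e_j\in\{\pm1\}^\nu$ such that, on any cube in $Q_j$ with center $u$ and half-side $\rho$, the minimum of $Y_j$ is attained at $u+\rho e_j$. Use (F1) to choose $u_j$ in the central half of $Q_j$. Set $y_{j+1}=\Phi_T\gamma_{y_j}(u_j)$, and let $g_j$ be the map in (F2).

For any integer $k$, let $z_k=u_k$ and define $z_j=g_j^{-1}(z_{j+1}-\rho e_{j+1})$ for $j<k$. By (F2) and \eqref{E:Tlarge}, the cube of half-side $2\rho$ around $z_j$ lies in $Q_j$. Apply (F3) and Proposition~\ref{P:Descent} to a point attaining $Y_j(z_j)$. This gives $u'$ within $\rho$ of $z_{j+1}-\rho e_{j+1}$ such that
\[
Y_j(z_j)\ge Y_{j+1}(u')+1\ge Y_{j+1}(z_{j+1})+1 .
\]
Hence $\max_NV-\min_NV\ge k$ for every $k$, which is impossible.

\section{Construction of a storage function with few layers}\label{A:Upper}

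We prove the upper bound in Theorem~\ref{T:Count}. Let $D(U)<d<1$. By upper semicontinuity of entropy there is $U'\in(\phi_{\rm phys},U)$ with $D(U')<d$. Put $\psi=\phi-U'$. Let $\lambda(x)$ be the instantaneous expansion rate along $E^u$, extended continuously to $N$. By the minimax theorem,
\[
\inf_{\beta\ge0}\max_\mu\Big[h(\mu)+\int(\beta\psi-d\lambda)\,d\mu\Big]=\max_{\int\psi\,d\mu\ge0}\big[h(\mu)-d\lambda(\mu)\big]<0 .
\]
So for some $\beta\ge0$ the function $\beta\psi-d\lambda$ has topological pressure $\Pi<0$ on $\A$. By the variational principle, it has the same pressure on $N$.

\paragraph{A counting estimate.}
Double the width of the cones and extend them to $N$, taken small. Consider the system forced by a fixed continuous path, $x(t)=x+\int_0^tf(x(s))\,ds+w(t)$. Let $S_t=\int_0^t\psi(x(s))\,ds$. Let $\gamma$ be an arc in $N$ of length at most one that is tangent to the cones, and let $J_t$ be the stretching factor along it.

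We claim that there are an integer $t_0$ and $\eta_0>0$ with the following property. As long as $w$ varies by at most $\eta_0$ on each unit time interval, we have $J_s\le CJ_t$ for $s\le t$. Moreover, there are partitions $\mathcal I_k$ of $\gamma$ into subarcs, whose images at time $kt_0$ have length at most one, such that
\begin{equation}\label{E:Count}
\sum_{I\in\mathcal I_k}|I|^d\sup_Ie^{\beta S_{kt_0}}\le C2^{-k}.
\end{equation}

To prove this, fix a small $\eta>0$ and then a small $l_0>0$. First let $w=0$, and take an arc of length at most $l_0$. Its images approach $\A$ and their tangents approach $E^u$, so $|\log J_t-\int_0^t\lambda|\le\eta t+C$. Cut the image at time $t$ into pieces of length $l_0$, the last possibly shorter. Each piece had length $O(l_0)$ at all earlier times, so $S_t$ and $\int_0^t\lambda$ vary on it by at most $\eta t$.

The preimages of the initial points of the pieces are $(t,l_0/2)$-separated. Indeed, the arc between two of them has length exactly $l_0$ at some time, and it is then nearly straight. The definition of pressure, used at the scale $l_0/4$, gives
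\[
\sum_{\text{pieces}}\sup e^{\beta S_t}\,\sup J_t^{-d}\le Ce^{(\Pi+O(\eta))t}.
\]
Fix $t=t_0$ so that this is less than $\frac14$, and so that $\Phi_{t_0}$ maps $N$ and the cones strictly inside themselves, stretching the cones by more than $3$. For small $\eta_0$, the forced flow on $[0,t_0]$ is $C^1$-close to $\Phi_t$. It then preserves $N$ and the cones at time $t_0$ and stretches by more than $2$. Its cut points are $(t_0,l_0/4)$-separated for $\Phi_t$, so the same sum is at most $\frac12$. Now cut $\gamma$ into arcs of length at most $l_0$ and iterate. Since $|I|\le l_0\sup_IJ_{kt_0}^{-1}$, the claim follows.

Call $I\in\mathcal I_k$ \emph{active} if $\sup_IS_{kt_0}\ge-C_2$, where $C_2$ is a large constant. By \eqref{E:Count},
\begin{equation}\label{E:Active}
\sum_{\text{active }I\in\mathcal I_k}|I|^d\le C2^{-k}.
\end{equation}

\paragraph{A storage function near the attractor.}
For this step, multiply $f$ and $\psi$ by a smooth cutoff equal to one on a large ball. Let $T$ be a multiple of $t_0$ comparable to $\log^2(1/\e)$. With $w=\sqrt{2\e}\,W$, define
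\[
M=\max_{1\le t\le T}S_t,\qquad H(x)=\mathbb E_xM,\qquad p(x)=\mathbb P_x(S_T\ge S_1-1).
\]
Let $\mathcal P_t$ be the Markov semigroup. Then $H=\int_0^1\mathcal P_s\psi\,ds+\mathcal P_1H_0$ with $|H_0|\le CT$, and $p=\mathcal P_1p_0$ with $0\le p_0\le1$. Both are smooth, and the gradient bound $|\nabla\mathcal P_1g|\le C\e^{-1/2}\sup|g|$ of \cite{EL} gives
\begin{equation}\label{E:Grad}
|H|\le CT,\qquad|\nabla H|\le CT\e^{-1/2},\qquad|\nabla p|\le C\e^{-1/2}.
\end{equation}
For small $\tau>0$, the Markov property gives
\[
\mathcal P_\tau H+\int_0^\tau\mathcal P_s\psi\,ds-H=\mathbb E_x\Big[\max_{1+\tau\le t\le T+\tau}S_t-M\Big]\le C\tau p ,
\]
and therefore $\Le H+\psi\le Cp$.

The counting estimate applies up to time $T$, except on an event whose probability is exponentially small in $1/\e$. Points with $S_T\ge S_1-1$ lie in active arcs of generation $T/t_0$. By \eqref{E:Active}, the integral of $p$ along any arc $\gamma$ as above is smaller than every power of $\e$. With \eqref{E:Grad}, this shows that $p\to0$ uniformly on a neighborhood $N'$ of $\A$. Thus
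\begin{equation}\label{E:LH}
\Le H+\phi\le U'+o(1)\quad\text{on }N'.
\end{equation}

\paragraph{Its oscillation.}
Fix a noise path to which the counting estimate applies. Parametrize $\gamma$ by arc length $u$, and let $u'=u\pm r$. Suppose that $M(u)$ is attained at time $t$, and let $k=\lceil t/t_0\rceil$. Since $S_t(u)\ge S_1(u)$, the arc $I\in\mathcal I_k$ containing $u$ is active. Also,
\[
M(u)-M(u')\le S_t(u)-S_t(u').
\]
The right-hand side is always at most $CT$. If $u'\in I$, it is at most $CT$ times the length of the image at time $kt_0$ of the arc between $u$ and $u'$. Integrating over the points $u$ assigned to $I$ therefore contributes at most $CT\min\{r,|I|\}\le CTr^{1-d}|I|^d$. We sum over the active arcs of all generations using \eqref{E:Active}, add the results for the two signs, and take expectations. For $r=\sqrt\e/(C_3T)$ this gives
\begin{equation}\label{E:Besov}
\int\big|H(\gamma(u+r))-H(\gamma(u))\big|\,du\le CTr^{1-d}.
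\end{equation}

By \eqref{E:Grad} we can choose $C_3$ so that $H$ varies by at most $\frac18$ over distances $r$. The running mean of $H\circ\gamma$ over windows of length $r$, extended by a constant over the last window, is then within $\frac18$ of $H\circ\gamma$. By \eqref{E:Besov} its total variation is at most $CTr^{-d}$.

Now let $\gamma$ be an unstable arc and $R=\sqrt\e\log(1/\e)$. Take an $r$-dense set of points $z_i\in B(0,R)$, whose number is at most a power of $\log(1/\e)$. The estimate applies to each translate $\gamma+z_i$. Taking the minimum of the running means shows that $H_R\circ\gamma$ is within $\frac14$ of a function with total variation at most $\e^{-d/2+o(1)}$.

\paragraph{Extension to $\R^n$.}
Let $0\le\chi\le1$ be a smooth cutoff supported in $N'$ and equal to one on an open neighborhood $N''$ of $\A$. Set
\[
V=\chi H+\delta E^m+G_\e .
\]
Take $m$ large, and take $\delta$ so small that $\delta E^m\le\frac1{16}$ and $\delta\Le E^m\le\frac12(U-U')$ on $N$. By \eqref{E:Em}, we have $\delta\Le E^m+\phi\le U-1$ outside some ball $B\supset N$. Let $G_\e$ be given by Proposition~\ref{P:G} for $K=B\smallsetminus N''$. On $K$ we have $\Le(\chi H)\le CT$ by \eqref{E:Grad} and \eqref{E:LH}, and this is outweighed by $\Le G_\e\le-e^{\kappa/\e}$. On $N''$ we use \eqref{E:LH}. Thus $V$ certifies $U$ for small $\e$.

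Since $Z>c$ on $\A$, the term $G_\e$ is exponentially small near $\A$, and $|V-H|\le\frac18$ there. Hence $V_R\circ\gamma$ is within $\frac38$ of a function with total variation at most $\e^{-d/2+o(1)}$. Each peak uses up at least $\frac12$ of this variation, so $\mathcal N_\e(V)\le\e^{-d/2+o(1)}$. Letting $d$ decrease to $D(U)$ completes the proof.

\end{document}
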